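# On the Sample Exchange Rate Between Uncertainty Models for Multiple Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**—For two hypotheses with band uncertainty, one pair of densities is least favorable for every decision problem and every sample size. For three or more hypotheses, no such densities exist in general, and each loss function leads to its own minimization of a convex functional. It is shown that a finite-dimensional family of these minimizations governs all others when models are compared in large samples. Two bounded convex uncertainty models for the conditional densities of the observations are considered. The largest number of observations from the second that can be replaced by $n$ observations from the first, without increasing any worst-case risk in any decision problem, is proved to be $\rho n+o(n)$. The rate $\rho$ is the smallest ratio of the worst-case multivariate Rényi divergences of the two models. For sequential tests, the corresponding rates are determined by weighted sums of Kullback–Leibler divergences alone. The proof constructs data-dependent distributions, and an example shows that this dependence is indispensable.

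**Index Terms**—Robust statistics, band model, multiple hypotheses, least favorable distributions, comparison of experiments, Rényi divergence, sequential analysis.

## I. Introduction

Every decision problem with finitely many hypotheses defines a convex functional of their distributions, namely its negative Bayes risk. If the distributions are uncertain, the minimax risk is obtained by minimizing this functional over the uncertainty sets. The statistical value of an uncertainty model is thus described by infinitely many constrained minima, one for each loss function and sample size.

For two hypotheses, this description often collapses. By the results of Huber and Strassen [2] and Kassam [3], a single pair of densities solves all these problems for band models, so that the uncertain model is worth exactly as much as a known one. For three or more hypotheses, the minimizers depend on the functional [4, Sec. VI] and on past observations [5]. Motivated by minimax sequential tests, Fauß and Zoubir [1] gave optimality conditions and algorithms for minimizing one functional at a time under band constraints.

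The question addressed here is what takes the place of the least favorable pair. Which functionals have to be minimized in order to know how many observations under one model are worth an observation under another, whatever the decision problem? It is answered for any number of hypotheses:

- For fixed sample sizes, it suffices to minimize the multivariate Rényi divergences. The smallest ratio of these minima is the exact exchange rate.
- For sequential tests, it suffices to minimize weighted sums of Kullback–Leibler divergences, which is the first example in [1].

The closest earlier work concerns known distributions. Building on Blackwell's comparison of experiments [6], Mu, Pomatto, Strack, and Tamuz [7] showed that Rényi divergences govern the large-sample comparison for two hypotheses. Farooq, Fritz, Haapasalo, and Tomamichel [8] treated several hypotheses on finite alphabets by means of preordered semirings, and Haapasalo [9] covered general sample spaces. Under uncertainty, single experiments are compared in [10], and binary error exponents against adaptive adversaries are derived in [11], [12].

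The present problem cannot be reduced to [8] by selecting suitable densities, since different divergences have conflicting minimizers. The conflict is resolved by combining these minimizers in a data-dependent manner, using Blackwell's approachability strategy [13]. The main theorems of [7]–[9] are not used, and the rate formula for known distributions follows as a special case.

Sections II and III introduce the model and the problem. The results are stated in Section IV, and the central construction is described in Section V. Section VI contains two examples and Section VII the conclusion. The proofs are given in the appendices.

*Notation:* Boldface letters denote vectors and tuples. Inequalities and minima of vectors are taken element-wise. The all-ones vector is $\mathbf 1$, the $k$th unit vector is $\mathbf 1_k$, and $D_{\rm KL}$ is the Kullback–Leibler divergence. An $n$-type is the empirical distribution of a sequence of length $n$. All kernels are Markov kernels. A kernel acts on a tuple of distributions by acting on each component, so it does not depend on the true hypothesis.

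## II. The Uncertainty Model

Let $N\ge2$, and let $\mu$ be a probability measure on a standard Borel space $\Omega$. A *model* for the hypotheses $\mathcal H_1,\dots,\mathcal H_N$ is a product $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_N$ of nonempty, convex, $\mathcal L^1_\mu$-closed sets of probability densities such that, for some $B<\infty$,

$$e^{-B/2}\le p\le e^{B/2}\quad\text{for all }p\in\mathcal P_1\cup\dots\cup\mathcal P_N. \tag{1}$$

The model is *separated* if the sets $\mathcal P_i$ are pairwise disjoint. It is *finite* if $\Omega$ is finite, in which case densities are identified with positive probability vectors.

Density bands $\mathcal P_i=\{p:p_i'\le p\le p_i''\}$ satisfy (1), after a change of reference measure, whenever all ratios $p_i''/p_j'$ are bounded. This covers the Gaussian bands in [1] on a compact interval, as well as contamination neighborhoods of positive distributions on a finite alphabet. Known distributions correspond to sets with one element.

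As in [5], [11], the uncertainty refers to conditional distributions. The set $\mathcal P_i^n$ consists of all laws of $(X_1,\dots,X_n)$ under which the conditional density of each $X_t$, given its predecessors, lies in $\mathcal P_i$. Let $\mathcal P^n=\mathcal P_1^n\times\dots\times\mathcal P_N^n$.

Closed convex sets are stable under conditional expectation. Hence, a law also belongs to $\mathcal P_i^n$ if the conditional densities lie in $\mathcal P_i$ given the predecessors and further variables. In particular, $\mathcal P_i^n$ is convex.

## III. Problem Formulation

A decision problem consists of a finite set of decisions and a real loss function $\ell(i,\cdot)$ for each hypothesis. The worst-case risk of a randomized rule $\delta$ under $\mathcal H_i$ is

$$R_i(\delta)=\sup_{P\in\mathcal P_i^n}E_P[\ell(i,\delta)].$$

For a convex, positively homogeneous function $f\colon(0,\infty)^N\to\mathbb R$, let $I_f(\boldsymbol P)$ be the integral of $f$ evaluated at the densities of $\boldsymbol P=(P_1,\dots,P_N)$.

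Let $\mathcal Q$ be a second model, possibly on another sample space. There are three natural ways of saying that $n$ observations from $\mathcal P$ are worth at least $m$ observations from $\mathcal Q$.

- **(S) Simulation.** For every $\boldsymbol P\in\mathcal P^n$, some kernel maps $\boldsymbol P$ exactly to a tuple in $\mathcal Q^m$.
- **(R) Risk.** For every decision problem and every rule $\delta$ for $\mathcal Q^m$, there is a rule $\delta'$ for $\mathcal P^n$ with $R_i(\delta')\le R_i(\delta)$ for all $i$.
- **(F) Functionals.** For every $f$ as above, $\inf_{\mathcal P^n}I_f\ge\inf_{\mathcal Q^m}I_f$.

No approximation error is allowed, and the loss may depend on $n$. The first problem is to find the largest possible ratio $m/n$.

The second problem concerns sequential tests $(\tau,\delta)$ with a bounded randomized stopping time $\tau$. A vector $\boldsymbol\lambda>0$ is called *attainable* if there is a constant $C$ with the following property. For every decision problem, all sampling costs $c_i\ge0$, and every test $(\tau,\delta)$ for $\mathcal Q$, there is a test $(\tau',\delta')$ for $\mathcal P$ such that, for all $i$,

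$$\sup_P E_P[\ell(i,\delta')+c_i\lambda_i\tau']\le\sup_Q E_Q[\ell(i,\delta)+c_i\tau]+Cc_i. \tag{2}$$

The suprema run over the laws that are feasible under $\mathcal H_i$.

## IV. The Exchange Rates

Let $\Theta$ be the compact set of triples $\theta=(k,\boldsymbol w,s)$, where $k\in\{1,\dots,N\}$, $\boldsymbol w$ is a probability vector with $w_k=0$, and $s\in[1/N,\infty]$. For $s\notin\{1,\infty\}$, define

$$D_\theta(\boldsymbol p)=\frac1{s-1}\log\int p_k^{\,s}\prod_{j\ne k}p_j^{(1-s)w_j}\,d\mu . \tag{3}$$

The remaining values are defined as limits. In particular,

$$D_{k,\boldsymbol w,1}(\boldsymbol p)=\sum_j w_jD_{\rm KL}(p_k\|p_j).$$

These are the multivariate Rényi divergences of [8]. Their worst-case values are

$$D_\theta(\mathcal P)=\inf_{\boldsymbol p\in\mathcal P}D_\theta(\boldsymbol p). \tag{4}$$

For finite $s$, $D_\theta$ is an increasing function of a convex functional $I_f$. For $s\neq1$, its integrand is

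$$f(\boldsymbol z)=\operatorname{sign}(s-1)\,z_k^s\prod_j z_j^{(1-s)w_j}. \tag{5}$$

For bands, (4) is therefore a single-sample problem of the kind solved in [1].

**Lemma 1.** *The function $\theta\mapsto D_\theta(\mathcal P)$ is continuous, nonnegative, and nondecreasing in $s$. The infimum in (4) is attained. If $\mathcal P$ is separated, then $c_0:=\min_\theta D_\theta(\mathcal P)>0$.*

Lemma 1 is proved in Appendix A. The main result is the following theorem, in which a ratio with denominator zero is infinite.

**Theorem 1 (Fixed Sample Sizes).** *Let $\mathcal P$ be a separated model, let $\mathcal Q$ be any model, and let*

$$\rho=\min_{\theta\in\Theta}\frac{D_\theta(\mathcal P)}{D_\theta(\mathcal Q)}. \tag{6}$$

*For all $n$ and $m$,*

$$\mathrm{(S)}\ \Rightarrow\ \mathrm{(R)}\ \Rightarrow\ \mathrm{(F)}\ \Rightarrow\ m\le\rho n .$$

*Conversely, for every $\rho'<\rho$ and all sufficiently large $n$, (S) holds for all $m\le\rho'n$.*

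The proof is given in Appendix D. The threshold on $n$ depends only on the two models and on $\rho'$, and not on the decision problem. The next statements are immediate from Theorem 1 and Lemma 1.

**Corollary 1.** *Let $\mathcal P$ be separated.*

*(a) If $D_\theta(\mathcal P)>D_\theta(\mathcal Q)$ for all $\theta$, then (S), (R), and (F) hold with $m=n$ for all large $n$. The non-strict inequalities are necessary.*

*(b) A tuple $\boldsymbol q\in\mathcal P$ is least favorable up to $o(n)$ observations, meaning that (R) holds with $\mathcal Q=\{\boldsymbol q\}$ and $m=n-o(n)$, if and only if it minimizes every $D_\theta$ over $\mathcal P$.*

Thus, the function $\theta\mapsto D_\theta(\mathcal P)$ takes over the role of the least favorable pair. Two separated models are interchangeable up to $o(n)$ observations exactly when their functions coincide, whether or not least favorable distributions exist.

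For sequential tests, only the order $s=1$ matters.

**Theorem 2 (Sequential Tests).** *Let $\mathcal P$ be a separated model, let $\mathcal Q$ be any model, and let*

$$\rho_k=\min_{\boldsymbol w}\frac{\min_{\boldsymbol p\in\mathcal P}\sum_jw_jD_{\rm KL}(p_k\|p_j)}{\min_{\boldsymbol q\in\mathcal Q}\sum_jw_jD_{\rm KL}(q_k\|q_j)},$$

*where $\boldsymbol w$ runs over the probability vectors with $w_k=0$. A vector $\boldsymbol\lambda>0$ is attainable if $\lambda_k<\rho_k$ for all $k$, and only if $\lambda_k\le\rho_k$ for all $k$.*

Theorem 2 is proved in Appendix E.

## V. Construction of the Simulated Distributions

This section treats the central case of Theorem 1, to which the general case is later reduced. Let $\boldsymbol p$ be a tuple of pairwise distinct, positive distributions on a finite set $\mathcal X$. Let $\mathcal Q$ be a finite model on $\mathcal Y$. Assume that, for some $\rho_0\in(0,\infty)$,

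$$D_\theta(\boldsymbol p)\ge\rho_0D_\theta(\mathcal Q)\quad\text{for all }\theta\in\Theta. \tag{7}$$

### A. Admissible Exponents

For distributions $x$ on $\mathcal X$ and $r$ on $\mathcal Y$, define the exponent vectors

$$\boldsymbol a(x)=\big(D_{\rm KL}(x\|p_i)\big)_i,\qquad \boldsymbol b(r,\boldsymbol q)=\rho_0\big(D_{\rm KL}(r\|q_i)\big)_i .$$

Let $h(\boldsymbol\gamma)=\min_x\langle\boldsymbol\gamma,\boldsymbol a(x)\rangle$, and let $\Gamma$ be the union of the cones

$$\Gamma_k=\{\boldsymbol\gamma\in\mathbb R^N:\ \langle\boldsymbol\gamma,\mathbf 1\rangle\ge0,\ \gamma_j\le0\text{ for all }j\ne k\}.$$

The closed convex set of *admissible exponents* is

$$K=\{\boldsymbol d\in\mathbb R^N:\ \langle\boldsymbol\gamma,\boldsymbol d\rangle\ge h(\boldsymbol\gamma)\text{ for all }\boldsymbol\gamma\in\Gamma\}.$$

It contains every vector $\boldsymbol a(x)$.

**Lemma 2.** *Assume (7).*

*(a) If $\boldsymbol\alpha\in\mathbb R^N$ and $\boldsymbol d^*$ minimizes $\langle\boldsymbol\alpha,\cdot\rangle$ over $K$, then some $\boldsymbol q\in\mathcal Q$ satisfies $\langle\boldsymbol\alpha,\boldsymbol b(r,\boldsymbol q)\rangle\ge\langle\boldsymbol\alpha,\boldsymbol d^*\rangle$ for all $r$.*

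*(b) For every $x$, there are $r^x$ and $\boldsymbol q^x\in\mathcal Q$ with $\boldsymbol b(r^x,\boldsymbol q^x)\in K$ and $\boldsymbol b(r^x,\boldsymbol q^x)\le\boldsymbol a(x)$.*

*(c) For every $\boldsymbol d\in K$ and every $k$, there is an $x$ with $a_k(x)\le d_k$ and $a_j(x)-a_k(x)\ge d_j-d_k$ for all $j$.*

Lemma 2 is proved in Appendix B.

### B. Tracking and Steering

Fix $\kappa\in(0,1)$ and let $L=\lceil\sqrt{\kappa\rho_0n}\,\rceil$. The following procedure generates $L$ blocks of $L$ symbols. Generating a block *with* $\boldsymbol q$ means that, under $\mathcal H_i$, its symbols are drawn independently from $q_i$. If the block has type $r$, its *payoff* is $\boldsymbol b(r,\boldsymbol q)$.

**Algorithm 1** (stopped as soon as $L$ blocks have been generated)

1. Draw an $n$-type $x$ on $\mathcal X$ uniformly at random. Let $\hat r^x$ be an $L$-type closest to $r^x$.
2. *Tracking.* Generate blocks with $\boldsymbol q^x$ until one of them has a type other than $\hat r^x$.
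3. *Steering.* Generate one block with an arbitrary fixed tuple in $\mathcal Q$. Then repeat the following.
   - Let $\bar{\boldsymbol b}$ be the average payoff of the blocks generated so far in Step 3, and let $\boldsymbol d^*$ be its Euclidean projection onto $K$.
   - Generate the next block with the tuple given by Lemma 2(a) for $\boldsymbol\alpha=\boldsymbol d^*-\bar{\boldsymbol b}$.

Under $\mathcal H_i$, the law of the generated symbols belongs to $\mathcal Q_i^{L^2}$.

**Proposition 1.** *Assume (7). For all sufficiently large $n$, some kernel maps $(p_i^{\otimes n})_i$ exactly to the tuple of laws generated by Algorithm 1.*

The proof is given in Appendix C.

### C. Remarks

Tracking creates outputs that are likely enough under all hypotheses to absorb the ambiguous inputs. Steering prevents outputs that are more informative than the input permits.

The main step is Lemma 2(a). Condition (7) supplies a suitable tuple only for directions in $\Gamma$, whereas the corners of $K$ have normals outside $\Gamma$. Such a normal is decomposed into elements of $\Gamma$ whose signs never cancel, which allows the associated minimizers to be mixed hypothesis by hypothesis. This uses both the convexity of the sets $\mathcal Q_i$ and the product form of $\mathcal Q$.

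## VI. Examples

Let $\Omega=\{0,1\}$, and identify a distribution with the probability of a one. For $0<u<v<1/2$, consider the separated band model

$$\mathcal Q_1=[v,1-v],\qquad\mathcal Q_2=\{u\},\qquad\mathcal Q_3=\{1-u\}.$$

### A. Pairwise Least Favorable Distributions Are Not Sufficient

Let $\mathcal P$ consist of the nominal tuple $(1/2,u,1-u)$. Then $D_{1,\boldsymbol w,1}(\mathcal P)=D_{\rm KL}(1/2\|u)$ for all $\boldsymbol w$. The function $D_{1,\boldsymbol w,1}(\mathcal Q)$ is concave in $\boldsymbol w$. It equals $D_{\rm KL}(v\|u)$ at both endpoints and has its maximum $D_{\rm KL}(1/2\|u)$ at $w_2=w_3=1/2$.

Theorem 2 gives $\rho_1=1$. The pairwise least favorable distributions correspond to the endpoints. They would suggest the rate $D_{\rm KL}(1/2\|u)/D_{\rm KL}(v\|u)$, which is unbounded as $v\downarrow u$. The joint minimization over three densities is therefore needed.

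### B. Data Dependence Is Necessary

For even $n$, let $P_1$ be proportional to the pointwise minimum of the $n$-fold Bernoulli laws with parameters $v$ and $1-v$. Flipping one symbol changes this minimum by a factor of at most $(1-v)/v$, so $P_1\in\mathcal Q_1^n$. The balanced sequences show that the normalizing sum is at least $(4v(1-v))^{n/2}/(n+1)$. Hence, the likelihood ratios of $P_1$ against $\mathcal H_2$ and $\mathcal H_3$ are both at most $(n+1)e^{nE_1}$, where

$$E_1=\log(v/u)-\tfrac12\log(4v(1-v)).$$

Now consider any mixture of laws of $m$ *independent* symbols with marginals in $\mathcal Q_1$. By the inequality of arithmetic and geometric means, one of the two constant sequences has probability at least $(v(1-v))^{m/2}$. One of the two likelihood ratios therefore reaches $e^{mE_2}$, where

$$E_2=\tfrac12\log(v(1-v))-\log u.$$

A kernel cannot increase the maximum of a likelihood ratio. If the simulated laws are restricted to such mixtures, the rate from $\mathcal Q$ to itself is thus at most $E_1/E_2$, although the worst-case divergences are unchanged. For $u=0.4$ and $v=0.41$, this ratio is below $1/5$. Formula (6) consequently fails if independence is imposed on the target model.

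## VII. Conclusion

The exchange rate between bounded convex uncertainty models, taken over all decision problems, was determined for any number of hypotheses. It is the smallest ratio of worst-case multivariate Rényi divergences for fixed sample sizes, and of worst-case weighted Kullback–Leibler sums for sequential tests.

Unbounded likelihood ratios and the size of the $o(n)$ term were not treated. In addition, the kernel in (S) may depend on the tuple $\boldsymbol P$, although the rule in (R) does not. The best rate for a single kernel that serves all tuples is left open.

## Appendix A: Proof of Lemma 1

For a random variable with $|Z|\le B$, let $\varphi_t(Z)=t^{-1}\log E[e^{tZ}]$ and $\varphi_0(Z)=E[Z]$. This quantity is nondecreasing and $B^2/2$-Lipschitz in $t$, and it tends to $\operatorname{ess\,sup}Z$ as $t\to\infty$. For two such variables,

$$|\varphi_t(Z)-\varphi_t(Z')|\le\min\big\{\|Z-Z'\|_\infty,\ e^{2|t|B}E|Z-Z'|\big\}. \tag{8}$$

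Now $D_\theta(\boldsymbol p)=\varphi_{s-1}(Z)$ for $Z=\sum_jw_j\log(p_k/p_j)$ under $p_k$. Hence, $D_\theta(\mathcal P)$ is nondecreasing in $s$, Lipschitz in finite $s$, and Lipschitz in $\boldsymbol w$ uniformly in $s$.

For finite $s$, the sublevel sets of $D_\theta$ in $\mathcal P$ are convex, bounded, and closed in $\mathcal L_\mu^2$. They are thus weakly compact, and the infimum is attained. Let $c=\lim_{s\to\infty}D_{k,\boldsymbol w,s}(\mathcal P)$. The nonempty nested sets $\{D_{k,\boldsymbol w,s}\le c\}$ have a common point. This gives attainment and continuity at $s=\infty$.

At $s=1/N$, Hölder's inequality gives $D_\theta(\boldsymbol p)\ge0$, with equality only if $p_j=p_k$ whenever $w_j>0$. The remaining claims follow from monotonicity and compactness. $\square$

## Appendix B: Proof of Lemma 2

For $\boldsymbol\gamma=s\mathbf 1_k+(1-s)\boldsymbol w$, the Gibbs variational formula gives

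$$h(\boldsymbol\gamma)=(1-s)D_\theta(\boldsymbol p),\qquad\min_r\langle\boldsymbol\gamma,\boldsymbol b(r,\boldsymbol q)\rangle=\rho_0(1-s)D_\theta(\boldsymbol q). \tag{9}$$

It follows that for every $\boldsymbol\gamma\in\Gamma$ there is a $\boldsymbol q^{\boldsymbol\gamma}\in\mathcal Q$ with

$$\langle\boldsymbol\gamma,\boldsymbol b(r,\boldsymbol q^{\boldsymbol\gamma})\rangle\ge h(\boldsymbol\gamma)\quad\text{for all }r. \tag{10}$$

Indeed, if $\langle\boldsymbol\gamma,\mathbf 1\rangle=1$, then $s\ge1$, and (7) shows that a minimizer of $D_\theta$ can be taken. The other cases follow by scaling and by compactness of $\mathcal Q$.

*Part (a).* Assume $\boldsymbol\alpha\ne0$, since the claim is otherwise trivial. Call $\boldsymbol\gamma\in\Gamma$ *active* if $\langle\boldsymbol\gamma,\boldsymbol d^*\rangle=h(\boldsymbol\gamma)$. The function $h$ is continuous, homogeneous, and superadditive. Since $\boldsymbol d^*\in K$, a nonnegative combination of active vectors is active whenever it lies in $\Gamma$.

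For nonzero $\boldsymbol\gamma\in\Gamma_k$,

$$h(\boldsymbol\gamma)\le\sum_{j\ne k}\gamma_jD_{\rm KL}(p_k\|p_j)\le0\le\langle\boldsymbol\gamma,\mathbf 1\rangle,$$

and one of the last two inequalities is strict. Thus $\mathbf 1$ is a Slater point of the constraint

$$\max_{\boldsymbol\gamma\in\Gamma,\ \|\boldsymbol\gamma\|=1}\{h(\boldsymbol\gamma)-\langle\boldsymbol\gamma,\boldsymbol d\rangle\}\le0,$$

which defines $K$. The subdifferential of this maximum is the convex hull of the gradients of the maximizing terms. By the Karush–Kuhn–Tucker theorem [16, Chs. VI–VII], $\boldsymbol\alpha$ is a nonnegative combination of active vectors. Grouping them gives

$$\boldsymbol\alpha=\boldsymbol\gamma^1+\dots+\boldsymbol\gamma^N,\qquad\boldsymbol\gamma^k\in\Gamma_k\text{ active}.$$

Among these decompositions, choose one that minimizes $\sum_k\gamma^k_k$. It exists because the decompositions form a closed set and $\|\boldsymbol\gamma^k\|_1\le2\gamma_k^k$.

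This decomposition has no cancellations: if $\boldsymbol\gamma^j\ne0$, then $\gamma_j^k=0$ for all $k\ne j$. Suppose instead that $\gamma^k_j<0$. For small $\varepsilon>0$, the vector $\boldsymbol\gamma^k+\varepsilon\boldsymbol\gamma^j$ lies in $\Gamma_k$ and is therefore active. Replace $(\boldsymbol\gamma^k,\boldsymbol\gamma^j)$ by $(\boldsymbol\gamma^k+\varepsilon\boldsymbol\gamma^j,(1-\varepsilon)\boldsymbol\gamma^j)$. This changes the objective by $\varepsilon(\gamma_k^j-\gamma_j^j)<0$, a contradiction.

For each $j$, consequently, either $\gamma_j^j$ is the only nonzero number among $\gamma_j^1,\dots,\gamma_j^N$, or all of them are nonpositive. Define the convex combination

$$q_j=\sum_k\frac{\gamma_j^k}{\alpha_j}\,q_j^{\boldsymbol\gamma^k}\in\mathcal Q_j,$$

with $q_j\in\mathcal Q_j$ arbitrary if $\alpha_j=0$. Then

$$\alpha_jD_{\rm KL}(r\|q_j)\ge\sum_k\gamma_j^kD_{\rm KL}(r\|q_j^{\boldsymbol\gamma^k}).$$

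This is an equality in the first case and follows from convexity in the second. Summing over $j$ and using (10) yields

$$\langle\boldsymbol\alpha,\boldsymbol b(r,\boldsymbol q)\rangle\ge\sum_kh(\boldsymbol\gamma^k)=\langle\boldsymbol\alpha,\boldsymbol d^*\rangle.$$

*Part (b).* Every probability vector $\boldsymbol\gamma$ has the form used in (9) with $s\in[1/N,1]$. By (7),

$$\min_{r,\boldsymbol q}\langle\boldsymbol\gamma,\boldsymbol b(r,\boldsymbol q)\rangle\le h(\boldsymbol\gamma)\le\langle\boldsymbol\gamma,\boldsymbol a(x)\rangle.$$

Since $\boldsymbol b$ is jointly convex, the minimax theorem gives $r^x$ and $\boldsymbol q$ with $\boldsymbol b(r^x,\boldsymbol q)\le\boldsymbol a(x)$.

The set $\mathcal B=\{\boldsymbol b(r^x,\boldsymbol q'):\boldsymbol q'\in\mathcal Q\}$ is a product of compact intervals, and it meets $K$. Otherwise, take a closest pair $\boldsymbol b^*\in\mathcal B$, $\boldsymbol d^*\in K$, and set $\boldsymbol\alpha=\boldsymbol d^*-\boldsymbol b^*$. Then $\boldsymbol d^*$ minimizes $\langle\boldsymbol\alpha,\cdot\rangle$ over $K$, while $\langle\boldsymbol\alpha,\cdot\rangle<\langle\boldsymbol\alpha,\boldsymbol d^*\rangle$ on $\mathcal B$. This contradicts (a).

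The set $K$ is closed under element-wise minima. Indeed, if $\boldsymbol\gamma\in\Gamma_k$ and $d_k\le d_k'$, then $\langle\boldsymbol\gamma,\min\{\boldsymbol d,\boldsymbol d'\}\rangle\ge\langle\boldsymbol\gamma,\boldsymbol d\rangle$. For $\boldsymbol d\in\mathcal B\cap K$, the point $\min\{\boldsymbol d,\boldsymbol a(x)\}$ therefore lies in $K$. It also lies in $\mathcal B$, because the lowest corner of $\mathcal B$ is below $\boldsymbol a(x)$. This point defines $\boldsymbol q^x$.

*Part (c).* Consider the convex function $a_k(x)-d_k$ and the affine functions $(d_j-d_k)-(a_j(x)-a_k(x))$, $j\ne k$. Every convex combination of them equals $\langle\boldsymbol\gamma,\boldsymbol a(x)-\boldsymbol d\rangle$ for some $\boldsymbol\gamma\in\Gamma_k$, and so has a nonpositive minimum. By the minimax theorem, one $x$ makes all of them nonpositive. $\square$

## Appendix C: Proof of Proposition 1

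There are at most $(n+1)^{|\mathcal X|}$ types of length $n$. Under $p^{\otimes n}$, the probability of type $x$ is $e^{-nD_{\rm KL}(x\|p)}$ times a factor in $[(n+1)^{-|\mathcal X|},1]$; see [14]. All error terms below are uniform in the types and outcomes.

*Step 1: Exponents of the output.* Let $y$ consist of the type $x$ drawn by Algorithm 1 and the $L$ block types. It takes $e^{o(n)}$ values. Given $y$, the blocks are independent and uniform on their type classes under every hypothesis. It therefore suffices to simulate $y$. Let $\boldsymbol Q(y)$ be its vector of probabilities under the $N$ hypotheses.

Let $\Delta_t$ be $t$ times the distance from $K$ of the average of the first $t$ steering payoffs. If $\boldsymbol b$ is the next payoff, Lemma 2(a) gives

$$\Delta_{t+1}^2\le\|t(\bar{\boldsymbol b}-\boldsymbol d^*)+(\boldsymbol b-\boldsymbol d^*)\|^2\le\Delta_t^2+\|\boldsymbol b-\boldsymbol d^*\|^2 .$$

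Payoffs and projections are bounded, so $\Delta_t=O(\sqrt t)$, as in [13]. Every tracking block of type $\hat r^x$ has payoff $\boldsymbol b(r^x,\boldsymbol q^x)+o(1)$. By convexity of $K$, the average of all $L$ payoffs is within $o(1)$ of $K$ for every $y$.

Since $L^2/(\rho_0n)\to\kappa$, the type bounds give

$$Q_i(y)=e^{-n(\kappa d_i(y)+o(1))}\quad\text{for some }\boldsymbol d(y)\in K. \tag{11}$$

Let $y_x$ be the outcome in which $x$ is drawn and all blocks have type $\hat r^x$. By Lemma 2(b),

$$Q_i(y_x)\ge e^{-n(\kappa a_i(x)+o(1))}. \tag{12}$$

*Step 2: Coarsening the input.* The functions $Z_{kj}(x)=a_j(x)-a_k(x)$ are linear, and their absolute values are bounded by some $B$. Let $c=\min_{j\ne k}D_{\rm KL}(p_k\|p_j)>0$. Choose $\nu\in(0,\kappa)$ such that

$$g:=(1-\nu)c-(\kappa-\nu)B>0.$$

Choose $\eta>0$ so small that the sets $\{x:a_k(x)\le\eta\}$ are disjoint and every $Z_{ij}$ varies by at most $g/2$ on each of them.

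Merge the $n$-types in the $k$th set into one *atom* $T_k$. Every other $n$-type is an atom by itself. Let $\boldsymbol P(A)$ be the vector of probabilities of an atom $A$. As $\boldsymbol P(T_k)\to\mathbf 1_k$, the vectors $\boldsymbol P(T_k)$ are linearly independent for large $n$.

*Step 3: An atom for each output and hypothesis.* Fix $y$ and $k$, write $\boldsymbol d=\boldsymbol d(y)$, and take $x$ from Lemma 2(c). Let $x'$ be an $n$-type closest to $\nu x+(1-\nu)p_k$, and let $A_k=A_k(y)$ be the atom containing it. By convexity of $a_k$ and linearity of $Z_{kj}$,

$$a_k(x')\le\nu d_k+o(1),\qquad Z_{kj}(x')\ge\kappa(d_j-d_k)+g-o(1)\quad(j\ne k).$$

The likelihood ratio of $\mathcal H_j$ to $\mathcal H_k$ at any type is $e^{-nZ_{kj}}$. With (11), it follows that

$$\frac{P_j(A_k)}{P_k(A_k)}\le e^{-n(g/2-o(1))}\,\frac{Q_j(y)}{Q_k(y)}\qquad(j\ne k). \tag{13}$$

If $A_k\ne T_k$, then $\eta<a_k(x')\le\nu d_k+o(1)$. Since $A_k$ contains $x'$, in this case

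$$\frac{Q_k(y)}{P_k(A_k)}\le e^{-n((\kappa-\nu)d_k-o(1))}\le e^{-n((\kappa-\nu)\eta/\nu-o(1))}. \tag{14}$$

*Step 4: Exact comparison.* By Blackwell's theorem [6], a kernel from the atoms to the outcomes $y$ that maps $\boldsymbol P$ to $\boldsymbol Q$ exists if

$$\sum_yf(\boldsymbol Q(y))\le\sum_Af(\boldsymbol P(A)) \tag{15}$$

for every maximum $f$ of finitely many linear functions. Subtracting a linear function from $f$ changes both sides equally. It may thus be assumed that $f(\boldsymbol P(T_k))=0$ for all $k$.

Let $\mathcal N$ be the set of atoms with $f(\boldsymbol P(A))<0$. Each of them is a single type $x$ with $\boldsymbol a(x)>\eta\mathbf 1$. By (12) and $\kappa<1$, it satisfies $\boldsymbol P(x)\le\boldsymbol Q(y_x)/2$ for large $n$. The outcomes $y_x$ are distinct. Set $\boldsymbol v(y_x)=\boldsymbol Q(y_x)-\boldsymbol P(x)$ for $x\in\mathcal N$, and $\boldsymbol v(y)=\boldsymbol Q(y)$ for all other $y$. Then $\boldsymbol Q/2\le\boldsymbol v\le\boldsymbol Q$.

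For fixed $y$, consider the matrix

$$G_{jk}=\frac{P_j(A_k)\,v_k(y)}{P_k(A_k)\,v_j(y)}.$$

Its diagonal entries are one, and its other entries tend to zero by (13). For large $n$, the entries of $\boldsymbol\xi=G^{-1}\mathbf 1$ therefore lie in $(0,2)$. Consequently,

$$\boldsymbol v(y)=\sum_k\sigma_k(y)\boldsymbol P(A_k(y)),\qquad 0\le\sigma_k(y):=\frac{\xi_kv_k(y)}{P_k(A_k)}\le\frac{2Q_k(y)}{P_k(A_k)}.$$

Since $f$ is subadditive and positively homogeneous,

$$\sum_yf(\boldsymbol Q(y))\le\sum_{A\in\mathcal N}f(\boldsymbol P(A))+\sum_{y,k}\sigma_k(y)f(\boldsymbol P(A_k(y))).$$

In the last sum, the terms with $A_k(y)=T_k$ vanish. There are $e^{o(n)}$ other terms, and by (14) their coefficients add up to at most one for large $n$. The last sum is hence at most $\sum_{A\notin\mathcal N}f(\boldsymbol P(A))$, which proves (15). None of the conditions on $n$ depends on $f$. $\square$

## Appendix D: Proof of Theorem 1

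### A. The Implications

*(S) implies (R).* Let $\delta$ be a rule for $\mathcal Q^m$. The rules $\delta'$ for $n$ observations form a convex, weak\*-compact subset of a finite power of $\mathcal L^\infty_{\mu^{\otimes n}}$. Each constraint

$$E_P[\ell(i,\delta')]-R_i(\delta)\le0,\qquad P\in\mathcal P_i^n,$$

is affine and continuous in $\delta'$. If no rule satisfies all constraints, finitely many are already inconsistent. By separation in finite dimensions, some convex combination of their left-hand sides is then positive for every $\delta'$.

Since each $\mathcal P_i^n$ is convex, this combination can be written with one law $P_i$ per hypothesis. Applying the kernel in (S) for this tuple, followed by $\delta$, makes the combination nonpositive. This is a contradiction.

*(R) implies (F).* Let $f(\boldsymbol z)=-\min_d\sum_i\ell(i,d)z_i$, where $d$ runs over the decisions. Then $-I_f(\boldsymbol P)=\min_\delta\sum_iE_{P_i}[\ell(i,\delta)]$. The sum is bilinear and separately continuous, and the rules form a compact convex set. The minimax theorem [15] gives

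$$-\inf_{\mathcal P^n}I_f=\min_\delta\sum_iR_i(\delta),$$

and likewise for $\mathcal Q^m$. This proves (F) for maxima of finitely many linear functions. Every admissible $f$ is a uniform limit of such maxima on compact sets, which suffices by (1).

*(F) implies $m\le\rho n$.* Product laws show that $\inf_{\mathcal P^n}D_\theta\le nD_\theta(\mathcal P)$. Integrating out the observations one at a time, starting with the last, shows that

$$\inf_{\mathcal Q^m}D_\theta\ge mD_\theta(\mathcal Q). \tag{16}$$

Applying (F) to (5) gives $nD_\theta(\mathcal P)\ge mD_\theta(\mathcal Q)$ for $s\notin\{1,\infty\}$. By continuity, this holds on all of $\Theta$.

### B. Three Auxiliary Lemmas

The first lemma adapts the argument of [8, Lemma 12].

**Lemma 3.** *Let $\mathcal P$ be separated. For $\beta\ge0$, there is an integer $n_0(\beta)=O(1+\beta)$ such that every tuple in $\mathcal P^{n_0(\beta)}$ can be mapped by a kernel to any prescribed tuple of densities $\boldsymbol r$ with $r_i\le e^\beta r_j$ for all $i,j$.*

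*Proof.* Let $H_{ij}$ be the probability under $\mathcal H_i$ that the maximum likelihood rule for the given tuple selects $j$. For $i\ne j$, it is bounded by the Bhattacharyya coefficient of $P_i$ and $P_j$. By (16), applied to $\mathcal P$ with $s=1/2$, this is at most $e^{-n_0c_0/2}$. For a suitable $n_0=O(1+\beta)$, the absolute row sums of $H^{-1}-I$ are therefore at most $e^{-\beta}$.

The functions $\sum_i(H^{-1})_{ji}r_i$ are then nonnegative, and they integrate to one. Drawing from the $j$th of them after decision $j$ gives the density $r_i$ under $\mathcal H_i$. $\square$

Applied conditionally on earlier observations, Lemma 3 yields a variable that is independent of the past under each hypothesis.

**Lemma 4.** *For every $\varepsilon>0$, there are a finite model $\mathcal Q'$ and a kernel $W$ that maps each $\mathcal Q_i'$ into $\mathcal Q_i$, such that $D_\theta(\mathcal Q')\le D_\theta(\mathcal Q)+\varepsilon$ for all $\theta$.*

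*Proof.* By Lemma 1 and compactness of $\Theta$, there are finitely many $\boldsymbol q^l\in\mathcal Q$ with $\min_lD_\theta(\boldsymbol q^l)\le D_\theta(\mathcal Q)+\varepsilon/2$ for all $\theta$.

Let $Y$ follow the reference measure of $\mathcal Q$. Round each number $q_i^l(Y)$ randomly to a finite grid, obtaining an array $V$ with

$$E[V_{il}\mid Y]=q_i^l(Y),\qquad|\log(V_{il}/q_i^l(Y))|\le\varepsilon/4.$$

Define $\tilde q_i^{\,l}(v)=v_{il}\Pr(V=v)$ on the support of $V$. Let $\mathcal Q_i'$ be the convex hull of these distributions, and let $W$ be the conditional law of $Y$ given $V$. Then $W$ maps $\tilde q_i^{\,l}$ to $q_i^l$.

Under the measure $V_{kl}\,d\Pr$, the variables $Y$ and $V$ follow $q_k^l$ and $\tilde q_k^{\,l}$, and their log-likelihood ratios differ by at most $\varepsilon/2$. The claim follows from (8). $\square$

**Lemma 5.** *Let $\varepsilon>0$, and let $U$ be an invertible stochastic $N\times N$ matrix with rows $U_i$. There is a finite list $\mathcal L$ of tuples of positive distributions on finite sets with two properties. First, $D_\theta(\hat{\boldsymbol p})\ge D_\theta(\mathcal P)-\varepsilon$ for all $\hat{\boldsymbol p}\in\mathcal L$ and all $\theta$. Second, for each $\boldsymbol p\in\mathcal P$, a kernel maps $(p_i\otimes U_i)_i$ exactly to some $\hat{\boldsymbol p}\in\mathcal L$.*

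*Proof.* By Lemma 1, there is a finite $S>1$ such that $D_{k,\boldsymbol w,\infty}(\mathcal P)\le D_{k,\boldsymbol w,S}(\mathcal P)+\varepsilon/2$ for all $k,\boldsymbol w$.

For small $\zeta>0$, partition $\Omega$ into cells according to the values $\lfloor\zeta^{-1}\log(p_i/p_1)\rfloor$, $i=2,\dots,N$. The cells are indexed by a finite set $\mathcal C$ that does not depend on $\boldsymbol p$. Call a cell $c$ *heavy* if $P_1(c)\ge\zeta/|\mathcal C|$. For heavy cells, let $\hat p_i(c)$ be $(1-\zeta)P_i(c)$ rounded down to a multiple of $\eta>0$. Assign the remaining mass to an erasure symbol. Only finitely many tuples $\hat{\boldsymbol p}$ arise.

As $\eta\to0$, the ratios $\pi_i(c)=\hat p_i(c)/P_i(c)$ tend to $1-\zeta$, uniformly in $\boldsymbol p$ and in the heavy cells. Since $U^{-1}\mathbf 1=\mathbf 1$, $\eta$ can be chosen such that

$$(1-\zeta)e^{-\zeta}\le\pi_i(c)\le1-\zeta,\qquad U^{-1}\boldsymbol\pi(c)\in[0,1]^N .$$

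Given a heavy cell $c$ and the auxiliary symbol $j$, output $c$ with probability $(U^{-1}\boldsymbol\pi(c))_j$. In all other cases, output an erasure. Under $\mathcal H_i$, the output has law $\hat p_i$.

The erasure probabilities lie in $[\zeta,(2+e^B)\zeta]$, and all log-likelihood ratios are bounded by $B+2$. Unless an erasure occurs, those of the output and the original observation differ by at most $3\zeta$. By (8), a sufficiently small $\zeta$ gives $D_\theta(\hat{\boldsymbol p})\ge D_\theta(\mathcal P)-\varepsilon/2$ for all $s\le S$. Monotonicity and the choice of $S$ cover $s>S$. $\square$

The kernels in Lemmas 3 and 5 are explicit in the densities. They are therefore measurable in the past when applied to conditional laws.

### C. Achievability

Fix a finite $\rho_0\in(0,\rho]$ and $\kappa\in(0,1)$. Choose an integer $J$ with $1+n_0(1)/J\le1/\kappa$. Let $U$ be a positive invertible stochastic matrix whose rows have log-likelihood ratios of at most $1/J$. A mixture of the uniform matrix with a small multiple of the identity will do.

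Apply Lemmas 4 and 5 with $\varepsilon<(1-\kappa)c_0/(1+\rho_0)$. For all $\hat{\boldsymbol p}\in\mathcal L$ and all $\theta$,

$$D_\theta(\hat{\boldsymbol p})\ge\kappa\rho_0D_\theta(\mathcal Q)+(1-\kappa)c_0-\varepsilon>\kappa\rho_0D_\theta(\mathcal Q').$$

In particular, the components of $\hat{\boldsymbol p}$ are pairwise distinct. By Proposition 1, there is a common length $n_1$ such that, for each $\hat{\boldsymbol p}\in\mathcal L$, a kernel $M_{\hat{\boldsymbol p}}$ maps $(\hat p_i^{\otimes n_1})_i$ into $(\mathcal Q')^{m_1}$, where $m_1=\lceil\kappa^2\rho_0n_1\rceil$.

It remains to extract such blocks from dependent observations. Given a tuple of feasible laws for $\mathcal P$, the observations are used in three consecutive parts.

1. The first $T$ observations $X_1,\dots,X_T$ are stored.
2. The next $\lceil T/J\rceil n_0(1)$ observations are converted by Lemma 3 into $T$ auxiliary symbols, $J$ at a time. Under $\mathcal H_i$, these are independent with law $U_i$ and independent of $X_1,\dots,X_T$. Apply Lemma 5 to $X_t$ and the $t$th auxiliary symbol, using the tuple of conditional densities of $X_t$. This yields a symbol $\hat X_t$ and a *label* $\hat{\boldsymbol p}_t\in\mathcal L$ that is a function of $X_1,\dots,X_{t-1}$.
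3. A bounded number of further observations is converted by Lemma 3 into $n_1$ independent symbols for each label in $\mathcal L$. These are appended to the sequence $(\hat X_t)$ in a fixed order.

At most $T/\kappa+O(1)$ observations are used. Let $\mathcal G_t$ be generated by the first $t$ symbols $\hat X$ and by the first $\min\{t,T\}$ stored observations and auxiliary symbols. The label $\hat{\boldsymbol p}_t$ is $\mathcal G_{t-1}$-measurable. Under $\mathcal H_i$, its $i$th component is the conditional law of $\hat X_t$ given $\mathcal G_{t-1}$.

For each label, divide the symbols that carry it into consecutive blocks of length $n_1$. Order all blocks by the times $t_1<t_2<\dots$ of their first symbols. The first $\lceil T/n_1\rceil$ blocks start by time $T$, and the appended symbols ensure that they are complete.

Although the blocks are interleaved, each has the correct law given its predecessors. This follows from an optional skipping argument in the manner of Doob [17]. The time $t_l-1$ is a stopping time. At this time, the label of block $l$ and the unfilled positions of blocks $1,\dots,l$ are known. Assign to each such position a positive test function with mean one under the $i$th component of its label.

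The product of these functions over the positions filled so far is a bounded martingale under $\mathcal H_i$. Its final value therefore has conditional mean one. Since the test functions are arbitrary, the missing symbols are conditionally independent and have the laws given by their labels. In particular, given all earlier blocks, their labels, and its own label $\hat{\boldsymbol p}$, block $l$ has law $\hat p_i^{\otimes n_1}$.

Apply to each block the kernel $M_{\hat{\boldsymbol p}}$ of its label, and then apply $W$ to every output symbol. By the averaging property in Section II, the law of the result under $\mathcal H_i$ lies in $\mathcal Q_i^m$, where

$$m=m_1\lceil T/n_1\rceil\ge\kappa^2\rho_0T.$$

None of these operations depends on $i$. Surplus inputs and outputs can be discarded, so (S) holds for $m\le\kappa^3\rho_0n-O(1)$. Choosing $\kappa^3\rho_0>\rho'$ completes the proof. $\square$

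## Appendix E: Proof of Theorem 2

*Sufficiency.* It is first shown that, for some $m$, every feasible tuple for $\mathcal P$ can be converted into a tuple in $\mathcal Q^m$ with a bounded number of observations whose mean under $\mathcal H_k$ is at most $m/\lambda_k$.

Choose $\lambda_k'\in(\lambda_k,\rho_k)$. Since $c_0>0$, there is an $\varepsilon>0$ with

$$D_{k,\boldsymbol w,1}(\mathcal P)/\lambda_k'\ge D_{k,\boldsymbol w,1}(\mathcal Q)+5\varepsilon\quad\text{for all }k,\boldsymbol w.$$

Write $\Delta_{kj}(\boldsymbol q)=D_{\rm KL}(q_k\|q_j)$. Choose a finite set $\mathcal Q_0\subset\mathcal Q$ such that every matrix $\Delta(\boldsymbol q)$, $\boldsymbol q\in\mathcal Q$, is entrywise within $\varepsilon$ of the matrix of an element of $\mathcal Q_0$.

Let $n_k=\lceil m/\lambda_k'\rceil$, and let $S_{kj}$ be the log-likelihood ratio of $P_k$ to $P_j$ after $n_k$ observations. For $\boldsymbol q\in\mathcal Q_0$, define the event

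$$E_{k,\boldsymbol q}=\{S_{kj}\ge m(\Delta_{kj}(\boldsymbol q)+2\varepsilon)\text{ for all }j\ne k\}.$$

A change of measure gives

$$P_j(E_{k,\boldsymbol q})\le e^{-m(\Delta_{kj}(\boldsymbol q)+2\varepsilon)}\qquad(j\ne k). \tag{17}$$

Under $\mathcal H_k$, $S_{kj}$ is a sum of conditional divergences plus a martingale with increments bounded by $2B$. With probability $1-O(1/m)$, uniformly in the tuple, all these martingales exceed $-\varepsilon m$ at time $n_k$. In that case,

$$\sum_jw_jS_{kj}\ge m(D_{k,\boldsymbol w,1}(\mathcal Q)+4\varepsilon)\quad\text{for all }\boldsymbol w.$$

By convexity of $\Delta_{kj}$ and the minimax theorem, some $\boldsymbol q\in\mathcal Q$ then satisfies $S_{kj}\ge m(\Delta_{kj}(\boldsymbol q)+3\varepsilon)$ for all $j\ne k$. Hence, one of the events $E_{k,\boldsymbol q}$ occurs.

The conversion has two stages. The first stops at the earliest time $n_k$ at which some $E_{k,\boldsymbol q}$ occurs, with ties broken in a fixed order. It gives up at time $\max_kn_k$. Let $F_{k,\boldsymbol q}$ be the event that $(k,\boldsymbol q)$ is selected. On this event, draw a sequence from $q_k^{\otimes m}$. If its log-likelihood ratio against each $q_j^{\otimes m}$ is at most $m(\Delta_{kj}(\boldsymbol q)+\varepsilon)$, output it with probability $1-\eta$, where $\eta>0$ is small.

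Let $g_i$ be the subprobability density of this output under $\mathcal H_i$, and let $\bar q_i$ be the average of $q_i^{\otimes m}$ over $\mathcal Q_0$. Define

$$q_i^*=(1-\eta)\sum_{\boldsymbol q\in\mathcal Q_0}P_i(F_{i,\boldsymbol q})\,q_i^{\otimes m}+\eta_i\bar q_i\in\mathcal Q_i^m,$$

where $\eta_i\ge\eta$ normalizes the mixture. The contribution of the events $F_{i,\boldsymbol q}$ to $g_i$ is at most the first term. By (17), the contribution of all other events is at most $N|\mathcal Q_0|e^{-\varepsilon m}\bar q_i$. For large $m$, therefore,

$$\tfrac\eta2\,\bar q_i\le q_i^*-g_i\le|\mathcal Q_0|\,\bar q_i.$$

The normalized differences $q_i^*-g_i$ thus have log-likelihood ratios of order $m$, with a constant that does not depend on $\eta$ once $m$ is large. If the first stage gives no output, the second stage generates these normalized differences by Lemma 3, using $O(m)$ new observations. The total output density under $\mathcal H_i$ is exactly $q_i^*$.

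Under $\mathcal H_k$, the first stage gives an output at time $n_k$ with probability $1-\eta-o(1)$, by (17) and the law of large numbers. The expected number of observations is at most $n_k+(\eta+o(1))O(m)$. This is below $m/\lambda_k$ for small $\eta$ and large $m$.

Now feed a test $(\tau,\delta)$ for $\mathcal Q$ with groups of $m$ symbols, each generated conditionally on the past. The test requests $\lceil\tau/m\rceil$ groups, and each request depends only on the past. The resulting bounded stopping time satisfies $\lambda_iE_i[\tau']\le E_i[\tau]+m$.

Hence, for each tuple of feasible laws, some test meets the bounds in (2) at that tuple with $C=m$. These tests have a common finite horizon. Described by their probabilities of stopping at time $t$ with a given decision, the tests with this horizon form a convex weak\*-compact set on which the risks are affine and continuous. The argument that (S) implies (R) now yields one test for all tuples.

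*Necessity.* Fix $\theta=(k,\boldsymbol w,1)$, and let $f_0(\boldsymbol z)=\sum_jw_jz_k\log(z_k/z_j)$. Given $m$, choose a maximum $f\le f_0$ of finitely many linear functions that is within one of $f_0$ on the range of the densities in $\mathcal Q^m$. Let $\ell$ be the corresponding loss. By (16) and Appendix D-A, some rule for $\mathcal Q^m$ has

$$\sum_iR_i(\delta)\le1-mD_\theta(\mathcal Q).$$

Let $\boldsymbol p$ minimize $D_\theta$ over $\mathcal P$. For independent observations from $\boldsymbol p$, the bound $f\le f_0$ and Wald's identity show that every test satisfies

$$\sum_iE_i[\ell(i,\delta')]\ge-D_\theta(\mathcal P)\,E_k[\tau'].$$

Take $\tau=m$, $c_k=D_\theta(\mathcal P)/\lambda_k$, and $c_i=0$ for $i\ne k$. Summing (2) over $i$ gives

$$0\le m\big(c_k-D_\theta(\mathcal Q)\big)+1+Cc_k.$$

Letting $m\to\infty$ yields $D_\theta(\mathcal P)\ge\lambda_kD_\theta(\mathcal Q)$, and hence $\lambda_k\le\rho_k$. $\square$

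## References

[1] M. Fauß and A. M. Zoubir, "On the minimization of convex functionals of probability distributions under band constraints," arXiv:1703.06128, 2017.

[2] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *Ann. Statist.*, vol. 1, 1973.

[3] S. Kassam, "Robust hypothesis testing for bounded classes of probability densities," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[4] M. Fauß, A. M. Zoubir, and H. V. Poor, "Minimax robust detection: Classic results and recent advances," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[5] M. Fauß, A. M. Zoubir, and H. V. Poor, "Minimax optimal sequential hypothesis tests for Markov processes," *Ann. Statist.*, vol. 48, 2020.

[6] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[7] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, 2021.

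[8] M. U. Farooq, T. Fritz, E. Haapasalo, and M. Tomamichel, "Matrix majorization in large samples," *IEEE Trans. Inf. Theory*, vol. 70, 2024; arXiv:2301.07353.

[9] E. Haapasalo, "Multivariate majorization of continuous statistical experiments," arXiv:2606.31296, 2026.

[10] F. Gensbittel, L. Renou, and T. Tomala, "Comparisons of ambiguous experiments," HEC Paris Research Paper 1074, 2015.

[11] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," arXiv:1308.6702, 2013.

[12] E. Modak, M. Bakshi, B. K. Dey, and V. M. Prabhakaran, "Sequential adversarial hypothesis testing," arXiv:2511.10181, 2025.

[13] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[14] I. Csiszár, "The method of types," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[15] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

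[16] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms I*. Springer, 1993.

[17] J. L. Doob, "Note on probability," *Ann. of Math.*, vol. 37, 1936.
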